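# A Limit Law for the Partition Functions of Random Graph Covers of Generic Quantum Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Vontobel related the Bethe approximation of a double-edge factor graph to the average partition function of its graph covers. An average need not describe a typical cover. We find the limiting distribution over covers when the local functions are unitary gates, each acting on at least two qudits of dimension $q\ge2$. The connected base graph is fixed, the gates are fixed outside a set of Haar measure zero, and the cover degree $M$ tends to infinity. The limit is a complex Gaussian whose variance is an explicit function of the short cycles of the cover.

There are two applications. First, the lifted circuit has the linear ramp of random matrix theory. At each fixed time $t$, its spectral form factor converges to $t\,(1+O(t\beta^t))$ with an explicit $\beta<1$, and all higher moments converge as well. This includes almost every single two-qubit gate, with the wiring as the only randomness.

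Second, consider non-unitary local functions drawn from a small ball around such a circuit. With probability close to one, the double-edge Bethe approximation gives the squared modulus of the partition function of a random cover within a factor independent of $M$. The zeros of the partition function have a limiting density that is positive almost everywhere in the ball.

## I. Introduction

The sum-product algorithm (SPA) cannot distinguish a normal factor graph (NFG) from its finite covers. For nonnegative local functions, Vontobel [2] made this precise: the Bethe partition function is the exponential growth rate of the average partition function of the $M$-covers.

Double-edge NFGs (DE-NFGs) [3] carry the SPA over to quantum information processing, where it coincides with belief propagation for tensor networks [4]. Huang and Vontobel [1] proved a graph-cover theorem for DE-NFGs whose loop corrections are small in absolute value. They identified destructive interference as the obstacle to going further, and they asked how the correction terms cancel as $M$ grows.

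This paper studies the partition function of an individual random cover, with no smallness assumption on the corrections. The simplest case is the following.

**Example 1.** Let $U$ be a unitary on two qubits. Take one function node with local function $U$, and join each of its two outputs to the corresponding input. An $M$-cover is a pair of permutations $\sigma_1,\sigma_2$ of $M$ objects. Its partition function is the trace of the operator
$$F_\sigma=\bigl(R(\sigma_1)\otimes R(\sigma_2)\bigr)\,U^{\otimes M}$$
on $2M$ qubits. Here $R(\sigma_1)$ permutes the first qubits of the $M$ pairs and $R(\sigma_2)$ permutes the second qubits.

The trace is a sum of $4^M$ terms. For $U=I$ it equals $2$ raised to the total number of cycles of $\sigma_1$ and $\sigma_2$, so it diverges in probability. We show that for almost every $U$ the terms cancel to order one, and we identify the law of what remains.

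### A. Main Contributions

We call a unitary NFG *regular* if it satisfies the algebraic conditions of Definition 8. Almost every choice of gates is regular (Proposition 9). For regular circuits we prove three results.

1. **Limit law (Theorem 14).** The partition function of a uniformly random $M$-cover converges in distribution, and with all moments, to $\sqrt W\,\xi$. Here $\xi$ is a standard complex Gaussian, and $W>0$ is an independent product over short cycles. Fiber products with non-isomorphic fixed connected covers give independent Gaussians.

2. **Spectral ramp (Theorem 15).** For fixed times $t$, the traces $\operatorname{Tr}F_\sigma^t$ converge jointly to $\sqrt{tW_t}\,\xi_t$, and $W_t\to1$ exponentially fast in $t$. For a Haar-random unitary the same law holds with $W_t=1$ [8].

3. **Typical covers of non-unitary NFGs (Theorem 16).** For local functions drawn uniformly from a small ball around a regular circuit, the double-edge Bethe approximation is typically correct within a constant factor. The Laplacian of its logarithm gives the limiting density of zeros. For almost every point of the ball, no fixed point of the ordinary single-edge SPA has the correct modulus.

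The main new ingredient is a rigidity theorem (Theorem 10). If tensor powers of regular gates carry a product operator to a product operator at every node, then that operator is a permutation of the replicas. This holds for any number of replicas, and so it determines all moments at once.

**Comparison with related work.** The theorem in [1] concerns the mean over covers. Zhou and Vontobel [5] applied DE-NFGs to squared moduli of complex permanents, using numerical experiments and double covers. The cluster expansions in [6], [7] assume decaying loop corrections or strong injectivity. The DE-NFGs considered here have Choi matrices of rank one.

For Floquet circuits, the ramp was derived in the limit $q\to\infty$ in [9]. At finite $q$, Bertini, Kos and Prosen proved it for dual-unitary chains with on-site disorder [10], [11], and obtained partial results on higher moments. See [12] for a recent Hamiltonian result. We use the same order of limits as [11], but we need neither dual unitarity nor disorder in the gates. Our circuits are not geometrically local, so our results do not contain theirs. That the ramp comes from $t$ cyclic pairings is a familiar idea in physics [9], [13], [14].

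Zeros that fill a region are known for the random energy model [15], [16] and for characteristic polynomials of random regular digraphs [17].

Several of our tools are borrowed. The integral formula for the average cover is the symmetric-subspace transform [18], [19]. Brown and Viola [20] used a related mean-field analysis for moment operators of random circuits. The determinant prefactor is known for nonnegative models [21], [22]. The treatment of short cycles is small subgraph conditioning [23], [24].

### B. Basic Notations and Definitions

We write $[M]=\{1,\dots,M\}$, $\mathcal S_M$ for the symmetric group, and $(M)_k=M(M-1)\cdots(M-k+1)$. For $\sigma\in\mathcal S_M$, the operator $R(\sigma)$ on an $M$-fold tensor power moves factor $m$ to position $\sigma(m)$. A star denotes the adjoint, or the dual of a space, and $\operatorname{Ad}X$ is the map $Y\mapsto XYX^*$. A standard complex Gaussian $\xi$ has $\mathbb E\,\xi^a\bar\xi^b=a!$ if $a=b$, and $0$ otherwise.

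Sections II and III introduce unitary NFGs and their covers. Section IV contains the rigidity theorem. Section V evaluates averages over covers, and Section VI states the limit theorems. Section VII lists open problems. The longer proofs are in the appendices.

## II. Unitary Normal Factor Graphs

Fix $q\ge2$ and a finite connected directed graph $G=(\mathcal F,\mathcal E)$. Loops and parallel edges are allowed. The edge $e$ runs from $\operatorname{src}e$ to $\operatorname{tgt}e$. At each node $f$, the sets $\operatorname{in}f$ and $\operatorname{out}f$ of incoming and outgoing edges have the same size $n_f\ge2$.

**Definition 2.** A *network* $A$ on $G$ consists of finite-dimensional Hilbert spaces $H_e$ and linear maps
$$A_f:\bigotimes_{e\in\operatorname{in}f}H_e\to\bigotimes_{e\in\operatorname{out}f}H_e .$$
It is *unitary* if every $A_f$ is unitary. Let $\mathcal W$ be the complex vector space of networks with all $H_e=\mathbb C^q$. A *circuit* is a unitary element of $\mathcal W$.

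The matrix entries of the $A_f$ are the local functions of an NFG. Tensor products and complex conjugates of networks are formed node by node. For $u\in\mathcal W$, the network $u\otimes\bar u$ is a strict-sense DE-NFG in the terminology of [1].

Each edge gives two *darts*, $e$ and its reverse $e^{-1}$, and we put $H_{e^{-1}}=H_e^*$. A dart $d'$ *follows* $d$ if it starts where $d$ ends and $d'\ne d^{-1}$.

Consider closed walks $\gamma=(d_1,\dots,d_\ell)$ in which each dart follows the previous one cyclically. Let $\mathcal C$ be the set of these walks up to rotation and reversal. Put $|\gamma|=\ell$, and put $\lambda_\gamma=1/j$ if $\gamma$ is the $j$-th power of a primitive walk. No such walk is a rotation of its reverse, so the class $\gamma$ has $2\ell\lambda_\gamma$ representatives. We call $\gamma$ *directed* if some representative uses only forward darts.

**Definition 3.** A *message vector* consists of vectors $\mu_d\in H_d$. Write $x_e=\mu_e$ and $y_e=\mu_{e^{-1}}$, and define
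$$Z_e=y_e(x_e),\qquad Z_f=\Bigl(\bigotimes_{\operatorname{out}f}y_e\Bigr)A_f\Bigl(\bigotimes_{\operatorname{in}f}x_e\Bigr),\qquad b_A(\mu)=\frac{\prod_fZ_f}{\prod_eZ_e}.$$
The *Bethe value* $b_A(\mu)$ is unchanged by rescaling a message. A *fixed point* is a critical point of $b_A$ at which all $Z_e$ and $Z_f$ are nonzero, taken up to rescaling. The critical-point equations are the SPA fixed-point equations.

Let $d'$ follow $d$ at $f$. Contracting $A_f$ with the messages on all darts that end at $f$, except $d$ and $d'^{-1}$, gives a map $T_{d'd}:H_d\to H_{d'}$. The *cycle weight* of $\gamma\in\mathcal C$ is
$$\omega(\gamma)=\operatorname{Tr}\bigl(T_{d_1d_\ell}\cdots T_{d_2d_1}\bigr)\,\frac{\prod_{e\in\gamma}Z_e}{\prod_{f\in\gamma}Z_f},$$
where edges and nodes are counted with multiplicity.

A tensor product of fixed points is a fixed point of the tensor product network. Bethe values and cycle weights multiply under this operation.

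Scale a fixed point so that all $Z_e=1$. Then $T_{d'd}/Z_f$ maps $\mu_d$ to $\mu_{d'}$, and maps $\ker\mu_{d^{-1}}$ into $\ker\mu_{d'^{-1}}$. The restrictions to these kernels are the blocks of an operator $B$ on $\bigoplus_d\ker\mu_{d^{-1}}$. This operator is the Jacobian of the parallel SPA update. We have
$$\sum_{|\gamma|=\ell}\lambda_\gamma\bigl(\omega(\gamma)-1\bigr)=\frac{\operatorname{Tr}B^\ell}{2\ell}.$$
For any function $\omega$ on $\mathcal C$, define
$$\zeta[\omega]=\exp\sum_{\ell\ge1}\ \sum_{|\gamma|=\ell}\lambda_\gamma\bigl(\omega(\gamma)-1\bigr)$$
whenever the series converges. At a fixed point with $\|B\|<1$, we obtain
$$\zeta[\omega]=\det(I-B)^{-1/2}.\tag{1}$$

A *product eigenvector* of a unitary network is a family of unit vectors $x_e$, up to phases, such that $A_f\bigotimes_{\operatorname{in}f}x_e$ is proportional to $\bigotimes_{\operatorname{out}f}x_e$ for every $f$.

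**Lemma 4.** *Let $A$ be unitary and let $y_e=x_e^*$ for all $e$. Then $|b_A|\le1$, with equality exactly at product eigenvectors. Every product eigenvector is a fixed point. There, $B=B_+\oplus B_+^{\mathsf T}$, where $B_+$ acts on the forward darts. In particular, $\omega(\gamma)=1$ unless $\gamma$ is directed.*

*Proof.* The first claim is the Cauchy–Schwarz inequality at each node. At a product eigenvector, unitarity gives both $A_fx_{\rm in}=Z_fx_{\rm out}$ and $x_{\rm out}^*A_f=Z_fx_{\rm in}^*$. These imply the fixed-point equations. They also show that the blocks of $B$ joining two inputs, or two outputs, vanish. ∎

## III. Finite Graph Covers

**Definition 5.** An *$M$-cover* is a tuple $\sigma\in\mathcal S_M^{\mathcal E}$. It has nodes $(f,m)$, and an edge from $(\operatorname{src}e,m)$ to $(\operatorname{tgt}e,\sigma_e(m))$ for each $e$ and $m$. The partition function of a network $A$ on this cover is
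$$Z_A(\sigma)=\operatorname{Tr}\Bigl[\Bigl(\bigotimes_eR(\sigma_e)\Bigr)\Bigl(\bigotimes_fA_f\Bigr)^{\otimes M}\Bigr].$$

From now on, $\sigma$ is uniformly random. We have $Z_{A\otimes A'}=Z_AZ_{A'}$ and $Z_{\bar A}=\overline{Z_A}$. Thus $(\mathbb E|Z_u|^2)^{1/M}$ is the degree-$M$ Bethe partition function of $u\otimes\bar u$ as defined in [1].

Let $U$ be a circuit and let $\pi$ be a fixed $K$-cover. Define a unitary network $U_\pi$ on $G$ by
$$H_e=(\mathbb C^q)^{\otimes K},\qquad (U_\pi)_f=\Bigl(\bigotimes_{e\in\operatorname{out}f}R(\pi_e)\Bigr)U_f^{\otimes K},$$
and write $Z_\pi(\sigma)=Z_{U_\pi}(\sigma)$. This is the partition function of $U$ on the fiber product of $\pi$ and $\sigma$, which is the $KM$-cover $(\pi_e\times\sigma_e)_e$. For disjoint unions, $Z_{\pi\sqcup\pi'}=Z_\pi Z_{\pi'}$. We allow $K=0$, in which case $Z_\pi=1$.

An *isomorphism* from $\pi'$ to $\pi$ is a family of bijections $\iota_f$ with $\iota_{\operatorname{tgt}e}\,\pi'_e=\pi_e\,\iota_{\operatorname{src}e}$ for all $e$. The set of isomorphisms is $\operatorname{Iso}(\pi',\pi)$, and $\operatorname{Aut}\pi=\operatorname{Iso}(\pi,\pi)$.

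**Example 6.** A *register* is a set $\mathcal E_1\subseteq\mathcal E$ that meets every directed cycle, and meets some directed cycle exactly once. For instance, take an ordinary connected quantum circuit, join each output qudit to its own input, and let $\mathcal E_1$ consist of these joining wires.

Cutting the edges of the cover $\sigma$ that lie above $\mathcal E_1$ leaves an acyclic circuit. It implements a unitary $F_\sigma$ on $M|\mathcal E_1|$ qudits, called the *Floquet operator*.

Let $\tau_e=1$ for $e\in\mathcal E_1$, and $\tau_e=0$ otherwise. Define a $t$-cover by $\pi^{(t)}_e(j)=j+\tau_e \pmod t$. It is connected and has exactly $t$ automorphisms, and
$$Z_{\pi^{(t)}}(\sigma)=\operatorname{Tr}F_\sigma^{\,t}.$$

Let $N_\gamma$ be the number of cycles of length $|\gamma|$ in the cover $\sigma$ that project to $\gamma\in\mathcal C$. Cycles have no repeated nodes, and they need not respect edge directions. Let $P=(P_\gamma)$ be independent Poisson variables with means $\lambda_\gamma$.

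Let $\Gamma=(\gamma_1,\dots,\gamma_k)$ be a list, possibly empty, in which $\gamma$ occurs $r_\gamma$ times. Let $N_\Gamma$ count the ordered $k$-tuples of node-disjoint cycles with these projections. Put
$$P_\Gamma=\prod_\gamma(P_\gamma)_{r_\gamma},\qquad\lambda_\Gamma=\prod_i\lambda_{\gamma_i},\qquad\omega(\Gamma)=\prod_i\omega(\gamma_i).$$

**Lemma 7.** *Let $\omega:\mathcal C\to(0,\infty)$, and suppose that the series for $\zeta[\omega]$ and $\zeta[\omega^2]$ converge.*

1. *The family $N=(N_\gamma)$ converges in distribution to $P$.*
2. *The product $W[\omega]=\lim_{\ell\to\infty}\prod_{|\gamma|\le\ell}\omega(\gamma)^{P_\gamma}$ converges almost surely and in $L^2$. It is almost surely positive, with mean $\zeta[\omega]$ and second moment $\zeta[\omega^2]$.*
3. *Let $Y_M$ be bounded in $L^2$, and suppose that $\mathbb E[Y_MN_\Gamma]\to c\,\zeta[\omega]\lambda_\Gamma\omega(\Gamma)$ for a constant $c$ and all $\Gamma$. Then every subsequential limit $(Y,P)$ of $(Y_M,N)$ satisfies $\mathbb E[Y\mid P]=c\,W[\omega]$.*

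*Proof.* See Appendix A. ∎

## IV. Regular Circuits and Their Replicas

Let $\mathfrak h=\mathbb RI\oplus\mathfrak a$ be the space of Hermitian $q\times q$ matrices, where $\mathfrak a$ is the traceless part. Its inner product is $\operatorname{Tr}(ab)/q$. For a circuit $U$, the map
$$O_f=\operatorname{Ad}U_f:\ \mathfrak h^{\otimes\operatorname{in}f}\to\mathfrak h^{\otimes\operatorname{out}f}$$
is orthogonal. Each side splits into orthogonal *sectors* $\mathfrak a_{\mathcal I}$, with a factor $\mathfrak a$ on the wires in $\mathcal I$ and the identity on the other wires. We call these one-body sectors if $|\mathcal I|=1$, and two-body sectors if $|\mathcal I|=2$.

For $e\in\operatorname{in}f$ and $e'\in\operatorname{out}f$, let $\phi_{e'e}$ be the block of $O_f$ from $\mathfrak a_{\{e\}}$ to $\mathfrak a_{\{e'\}}$. Then $\Phi_{e'e}=1\oplus\phi_{e'e}$ is the quantum channel from wire $e$ to wire $e'$ when the other inputs are maximally mixed. For a directed closed walk $\gamma$, let $\Phi_\gamma=1\oplus\phi_\gamma$ be the composition of these channels along $\gamma$. Complete positivity gives $\operatorname{Tr}\Phi_\gamma\ge0$.

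Let $\phi$ be the operator on $\bigoplus_e\mathfrak a$ with blocks $\phi_{e'e}$, and put
$$\beta=\|\phi\|.$$
Finally, let $\mathcal D_e$ consist of the symmetric operators $\phi_{e'e}^{\mathsf T}\phi_{e'e}$ and $\phi_{ee''}\phi_{ee''}^{\mathsf T}$, where $e'$ ranges over the successors of $e$ and $e''$ over its predecessors.

**Definition 8.** A circuit is *regular* if the following conditions hold.

- **(R1)** For each $f$, the block of $O_f$ from the sum of the one-body sectors to the sum of the two-body sectors is injective.
- **(R2)** Every $\phi_{e'e}$ is invertible.
- **(R3)** For each $e$, only scalar operators on $\mathfrak a$ commute with all of $\mathcal D_e$.
- **(R4)** Suppose that nonzero subspaces $S\subseteq\mathbb C^q$ are placed on the edges of a finite cover, with $U_f\bigl(\bigotimes_{\rm in}S\bigr)=\bigotimes_{\rm out}S$ at every node. Then all these subspaces equal $\mathbb C^q$.
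- **(R5)** $\operatorname{Tr}\Phi_\gamma\ne0$ for every directed closed walk $\gamma$.

Since $O_f$ is orthogonal, (R1) implies $\beta<1$.

**Proposition 9.** *For every $G$ and $q\ge2$, Haar-almost every circuit is regular.*

*Proof.* See Appendix B. ∎

Let $\pi$ be a cover and let $\gamma$ be directed. Let $\pi_\gamma$ be the product of the $\pi_e$ along $\gamma$, and put
$$\omega_\pi(\gamma)=\prod_{c\text{ a cycle of }\pi_\gamma}\operatorname{Tr}\Phi_\gamma^{|c|}.\tag{2}$$
Put $\omega_\pi(\gamma)=1$ for all other $\gamma$. By (R5), these numbers are positive.

**Theorem 10 (Rigidity).** *Let $U$ be regular, and let $\pi,\pi'$ be covers of degrees $K,L\ge0$. Identify the edge spaces of $U_\pi\otimes\overline{U_{\pi'}}$ with the $q^K\times q^L$ matrices. Up to scaling, the product eigenvectors of this network are exactly*
$$X_e=R(\iota_{\operatorname{tgt}e}),\qquad\iota\in\operatorname{Iso}(\pi',\pi).$$
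*Each has Bethe value $1$, cycle weights $\omega_\pi$, and $\|B\|\le\beta$.*

*Proof.* See Appendix C. ∎

Some hypothesis on the gates is needed. For example, tensor powers of Clifford gates commute with product operators other than permutations [25].

## V. The Average $M$-Cover

Let $A$ be any network, and put $D_e=\dim H_e$. The first lemma is the symmetric-subspace transform with some cycles held fixed.

**Lemma 11.** *For each list $\Gamma$ and all large $M$,*
$$\mathbb E[Z_AN_\Gamma]=\lambda_\Gamma\,\kappa_M\int b_A^M\,\omega(\Gamma)\,dx,\qquad\kappa_M\sim\prod_e\frac{M^{D_e-1}}{(D_e-1)!}.\tag{3}$$
*The integral is over independent uniform unit vectors $x_e$, with $y_e=x_e^*$. The denominators of $\omega(\Gamma)$ are cancelled against $b_A^M$. The factor $\kappa_M$ does not depend on the maps $A_f$.*

*Proof.* Suppose that the cycles of $\Gamma$ have in total $m_f$ nodes above $f$ and $m_e$ edges above $e$. There are $\prod_f(M)_{m_f}$ injective placements of these nodes. Each placement is present in $\sigma$ with probability $1/\prod_e(M)_{m_e}$. Each tuple counted by $N_\Gamma$ arises from $1/\lambda_\Gamma$ placements. Since $\sum m_f=\sum m_e$, we obtain
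$$\mathbb EN_\Gamma\to\lambda_\Gamma.\tag{4}$$

Condition on one placement. Above each $e$, the remaining $M'=M-m_e$ outputs are matched uniformly to the remaining inputs, independently for different $e$. By [19], the average of the matching operator is
$$\frac1{M'!}\sum_{\rho\in\mathcal S_{M'}}R(\rho)=\binom{M'+D_e-1}{D_e-1}\int(x_ex_e^*)^{\otimes M'}dx_e .$$
Thus every free input receives $x_e$ and every free output receives $x_e^*$. A node outside the cycles contributes $Z_f$. Each cycle contributes the trace in Definition 3. The product of these contributions is $b_A^M\omega(\Gamma)$. ∎

**Proposition 12.** *Let $A^0$ be a unitary network with finitely many product eigenvectors $s$, each with $\|B\|<1$. There are constants $0<\theta<\theta'<1$ and a neighborhood of $A^0$ on which the following hold.*

1. *Each $s$ continues to a locally unique fixed point of $A$, holomorphic in $A$. Its Bethe value satisfies $|z_s(A)|\ge\theta'$, and its Jacobian satisfies $\|B\|\le\theta'$.*
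2. *Let $\omega_{s,A}$ be the cycle weights of this fixed point. For each $\Gamma$, uniformly in $A$,*
$$\mathbb E[Z_AN_\Gamma]=\lambda_\Gamma\sum_sz_s(A)^M\Bigl(\zeta[\omega_{s,A}]\,\omega_{s,A}(\Gamma)+o(1)\Bigr)+O(\theta^M).$$

*Proof.* See Appendix D. ∎

Theorem 10 and Proposition 12 together give all mixed moments.

**Corollary 13.** *If $U$ is regular, then for all fixed $\pi$, $\pi'$ and $\Gamma$,*
$$\lim_{M\to\infty}\mathbb E\bigl[Z_\pi\overline{Z_{\pi'}}\,N_\Gamma\bigr]=|\operatorname{Iso}(\pi',\pi)|\;\zeta[\omega_\pi]\,\lambda_\Gamma\,\omega_\pi(\Gamma).$$

## VI. The Limit Theorems

### A. The Limit Law

We have $\omega_{\pi\sqcup\pi'}=\omega_\pi\omega_{\pi'}$. By Theorem 10 and (1), the series for $\zeta[\omega_\pi]$ and $\zeta[\omega_\pi^2]$ converge. Lemma 7 therefore defines positive random variables $W_\pi=W[\omega_\pi]$, and $W_{\pi\sqcup\pi'}=W_\pi W_{\pi'}$.

**Theorem 14.** *Let $U$ be a regular circuit. Let $\pi_1,\dots,\pi_r$ be fixed, nonempty, connected, pairwise non-isomorphic covers. As $M\to\infty$,*
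$$\bigl(Z_{\pi_i}(\sigma)\bigr)_{i\le r}\ \longrightarrow\ \Bigl(\sqrt{|\operatorname{Aut}\pi_i|\,W_{\pi_i}}\;\xi_i\Bigr)_{i\le r}$$
*in distribution, jointly with $N\to P$, and with all mixed moments. The $\xi_i$ are independent standard complex Gaussians, independent of $P$.*

*Proof.* A monomial $\prod_iZ_{\pi_i}^{a_i}\overline{Z_{\pi_i}}^{\,b_i}$ equals $Z_\pi\overline{Z_{\pi'}}$, where $\pi$ contains $a_i$ copies of $\pi_i$ and $\pi'$ contains $b_i$ copies. An isomorphism must match connected components. Hence there is none unless $a=b$, and in that case there are $\prod_ia_i!\,|\operatorname{Aut}\pi_i|^{a_i}$.

By Corollary 13, every monomial is bounded in $L^2$. So the sequence is tight, and moments pass to subsequential limits. Let $((Y_i),P)$ be such a limit. Lemma 7(3) gives
$$\mathbb E\Bigl[\prod_iY_i^{a_i}\overline{Y_i}^{\,b_i}\,\Big|\,P\Bigr]=\begin{cases}\prod_ia_i!\,\bigl(|\operatorname{Aut}\pi_i|\,W_{\pi_i}\bigr)^{a_i},&a=b,\\0,&a\ne b.\end{cases}$$
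Almost surely these identities hold for all $a,b$ at once. They are the moments of independent complex Gaussians, and so they determine the conditional law. All subsequential limits therefore agree. ∎

For the $1$-cover, the theorem reads
$$Z_U(\sigma)\to\sqrt W\,\xi,\qquad W=\prod_{\gamma\text{ directed}}(\operatorname{Tr}\Phi_\gamma)^{P_\gamma},\qquad\mathbb E|Z_U|^2\to\frac1{\det(I-\phi)}.$$
The identity messages on $U\otimes\bar U$ have Bethe value $1$. The loop series [26], [1] at this fixed point thus has a sum that converges in law to $W|\xi|^2$. Short cycles account for the factor $W$. The remaining factor is an independent exponential variable.

### B. The Spectral Form Factor

**Theorem 15.** *Let $U$ be a regular circuit with a register, and put $W_t=W_{\pi^{(t)}}$. For every fixed $T$, as $M\to\infty$,*
$$\bigl(\operatorname{Tr}F_\sigma^{\,t}\bigr)_{t\le T}\longrightarrow\bigl(\sqrt{tW_t}\,\xi_t\bigr)_{t\le T}$$
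*in distribution and with all mixed moments. As $t\to\infty$,*
$$\lim_{M\to\infty}\mathbb E\bigl|\operatorname{Tr}F_\sigma^{\,t}\bigr|^2=t\,\bigl(1+O(t\beta^t)\bigr),\qquad\mathbb E(W_t-1)^2=O(t\beta^t).$$
*Moreover, $\frac1T\sum_{t\le T}|\operatorname{Tr}F_\sigma^t|^2/t\to1$ in probability when first $M\to\infty$ and then $T\to\infty$.*

*Proof.* See Appendix E. ∎

The last statement says that a single typical cover shows the ramp. The factor $t$ counts the fixed points given by the $t$ cyclic shifts. Only the trivial shift has positive-semidefinite messages. The ramp therefore comes from fixed points outside the class that defines the Bethe partition function in [1].

### C. Non-Unitary Local Functions

**Theorem 16.** *Let $U$ be a regular circuit. There is an open ball $\Omega\subset\mathcal W$ centered at $U$ with the following properties.*

1. *For $u\in\Omega$, the SPA on $u\otimes\bar u$, started from identity messages, converges to a fixed point with positive-definite messages. Its Bethe value $z(u)$ is positive and real-analytic, and $(\mathbb E|Z_u|^2)^{1/M}\to z(u)$.*
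2. *If $u$ is uniform on $\Omega$ and independent of $\sigma$, then*
$$\lim_{C\to\infty}\ \liminf_{M\to\infty}\ \Pr\Bigl[C^{-1}\le\frac{|Z_u(\sigma)|^2}{z(u)^M}\le C\Bigr]=1.$$
3. *The function $u\mapsto\frac1M\log|Z_u(\sigma)|^2$ converges to $\log z$ in $L^1_{\rm loc}(\Omega)$, in probability. The area measure of the hypersurface $\{u:Z_u(\sigma)=0\}$, counted with multiplicity and divided by $M$, converges vaguely in probability to $\frac1{4\pi}\Delta\log z\,du$. This density is positive almost everywhere.*
4. *For almost every $u\in\Omega$, no fixed point $\mu$ of the single-edge network $u$ satisfies $|b_u(\mu)|^2=z(u)$.*

*Proof.* See Appendix F. ∎

In part 2, the network $u$ is drawn once, and all $M$ copies of a node carry the same local function. The quantity $z(u)^M$ is the double-edge Bethe value of the cover at the lifted fixed point. Part 4 shows that doubling the edges is necessary here, even though the doubled network consists of two uncoupled layers.

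## VII. Conclusion and Open Problems

For almost every circuit, the interference in a random cover leaves a Gaussian, and the double-edge SPA gives its scale. The same calculation yields the random-matrix ramp at fixed times. Three questions remain open.

- **Longer times.** Our estimates are not uniform in $t$. They say nothing about times that grow with $M$, and hence nothing about individual level spacings.
- **The law for non-unitary networks.** The neighborhood in Proposition 12 may shrink as the number of replicas grows. This is why Theorem 16 proves tightness rather than a Gaussian limit.
- **The choice of fixed point.** We use the fixed point reached from identity messages. We have not shown that it has the largest Bethe value, which is the selection rule conjectured in [1].

## Appendix A. Proof of Lemma 7

A fixed graph with $a$ nodes and $b$ edges has $O(M^{a-b})$ copies in $\sigma$ on average. A union of cycles has $b\ge a$, and it has $b>a$ if two distinct cycles share a node. Consequently $N_\gamma$ and $N_\Gamma$ are bounded in every $L^p$, and $N_\Gamma=\prod_\gamma(N_\gamma)_{r_\gamma}$ with probability $1-O(1/M)$. By (4), the factorial moments of $N$ converge to those of $P$. This proves part 1.

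Let $W_\ell$ be the partial product in part 2. Its first two moments are the partial products of $\zeta[\omega]$ and $\zeta[\omega^2]$. So $W_\ell/\mathbb EW_\ell$ is an $L^2$-bounded martingale, which gives the convergence and the two moments. All factors are positive, so $\{W[\omega]=0\}$ is a tail event. Its probability is zero because the mean is positive.

For part 3, direct calculation with Poisson variables gives
$$\mathbb E\bigl[W[\omega]P_\Gamma\bigr]=\zeta[\omega]\lambda_\Gamma\omega(\Gamma).$$
By Hölder's inequality, $Y_MN_\Gamma$ is uniformly integrable. Hence $Y-cW[\omega]$ is orthogonal to every $P_\Gamma$. The $P_\Gamma$ span the polynomials in $P$. These are dense among square-integrable functions of $P$, because Poisson variables have exponential moments. ∎

## Appendix B. Proof of Proposition 9

Conditions (R1), (R2), (R3) and (R5) consist of countably many requirements. Each says that a real-analytic function on the connected group $\prod_f\mathrm U(q^{n_f})$ does not vanish. It suffices to satisfy each requirement at one point.

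*Conditions (R2) and (R5).* A gate that permutes wires and sends $e$ to $e'$ has $\phi_{e'e}=I$. If all gates permute wires, then $\phi_\gamma\in\{0,I\}$, so $\operatorname{Tr}\Phi_\gamma>0$.

*Condition (R1).* Let $(E_k)$ be an orthonormal basis of $\mathfrak a$. For a real symmetric matrix $J$, put $h=\sum J_{kl}E_k\otimes E_l$. Number the inputs and outputs of $f$, and take
$$U_f=\exp\Bigl(i\epsilon\sum_{j\ge2}h_{1j}\Bigr),$$
where $J$ is diagonal with distinct positive entries. The component of $O_f(\sum_ia_i)$ in the sector $\{1,j\}$ is $i\epsilon[h_{1j},a_1+a_j]+O(\epsilon^2)$.

Let $\mathrm{ad}_a=i[a,\cdot]$, which is antisymmetric on $\mathfrak a$. The first-order term vanishes only if $\mathrm{ad}_{a_1}J=J\,\mathrm{ad}_{a_j}$. This equation and its transpose show that $\mathrm{ad}_{a_1}$ commutes with $J^2$. It is therefore diagonal and antisymmetric, hence zero. So $a_1=a_j=0$, and (R1) holds for small $\epsilon\ne0$.

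*Condition (R3).* Let a gate act as $e^{i\epsilon h}$ on the wire $e\to e'$ and one other wire. Taking the partial trace gives
$$\phi_{e'e}^{\mathsf T}\phi_{e'e}=I-\epsilon^2\Lambda_{J^2}+O(\epsilon^3),\qquad\Lambda_C(a)=\sum_{k,l}C_{kl}\,[E_k,[E_l,a]].$$

The map $C\mapsto\Lambda_C$ sends real symmetric matrices to symmetric operators on $\mathfrak a$. It is injective. Indeed, $\Lambda_C(I)=0$, so if $\Lambda_C$ vanishes on $\mathfrak a$, then it vanishes on all matrices. With $E_0=I$, the maps $a\mapsto E_kaE_l$ are linearly independent, and for $k,l\ge1$ their coefficients in $\Lambda_C$ are $-2C_{kl}$.

By dimension, the map is bijective. So $\Lambda_C$ has simple spectrum for some positive-definite $C=J^2$. It follows that, for almost every circuit, all members of $\mathcal D_e$ have simple spectrum.

Fix such a circuit. Put $D_1=\phi_{e'e}^{\mathsf T}\phi_{e'e}$ and $D_2=\phi_{ee''}\phi_{ee''}^{\mathsf T}$, and let $a$ be an eigenvector of $D_2$. Follow the gate at $\operatorname{src}e$ by a unitary $g$ on the wire $e$. This leaves $D_1$ unchanged and conjugates $D_2$ by $\operatorname{Ad}g$.

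The adjoint representation is irreducible. So, for almost every $g$, the vector $(\operatorname{Ad}g)a$ has no zero coordinate in the eigenbasis of $D_1$. An operator commuting with both matrices is diagonal in that basis and has $(\operatorname{Ad}g)a$ as an eigenvector. It is therefore scalar.

*Condition (R4).* Fix a cover and the dimensions of the subspaces, not all equal to $q$. There are countably many such choices. Grassmannians are projective, so the tuples in $\prod_f\mathrm{GL}(q^{n_f})$ that admit a solution form a Zariski-closed set. The unitary tuples are Zariski dense. It therefore suffices to find one invertible tuple with no solution.

Number the inputs and outputs of each node, and index the coordinates of $\mathbb C^q$ by $0,\dots,q-1$. Let $Q$ be an invertible matrix with positive entries, and take
$$U_f=Q^{\otimes n_f}\operatorname{diag}\bigl(2^{\sum_{i<j}k_ik_j}\bigr)_{k_1,\dots,k_{n_f}}.$$
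Consider a node with input subspaces $S_i$ and output subspaces $S_i'$. For each $j\ne i$, choose a coordinate $k_j$ that does not vanish on $S_j$. Apply $(Q^{-1})^{\otimes n_f}$ to the equation in (R4), and then apply these coordinate functionals. The result is
$$S_i'=Q\,\delta^{\sum_{j\ne i}k_j}S_i,\qquad\delta=\operatorname{diag}(1,2,\dots,2^{q-1}).\tag{5}$$

Passing from input $i$ to output $i$ permutes the edges of the cover. Following an orbit of this permutation, (5) shows that every $S$ is invariant under a matrix with positive entries. So no $S$ is a proper coordinate subspace.

In particular, each $k_j$ has at least two possible values. Comparing two values in (5) shows that $S_i$ is invariant under a nonzero power of $\delta$. Thus $S_i$ is a coordinate subspace, and it must be $\mathbb C^q$. ∎

## Appendix C. Proof of Theorem 10

A product eigenvector is a family of nonzero matrices $X_e$ such that, for nonzero scalars $c_f$,
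$$U_f^{\otimes K}\Bigl(\bigotimes_{\operatorname{in}f}X_e\Bigr)(U_f^*)^{\otimes L}=c_f\bigotimes_{\operatorname{out}f}X_e',\qquad X_e'=R(\pi_e)^{-1}X_eR(\pi_e').\tag{6}$$
For an isomorphism $\iota$, all the matrices $X_e$ and $X'_e$ in the equation at $f$ equal $R(\iota_f)$. So (6) holds with $c_f=1$, and the Bethe value is $1$. Distinct isomorphisms give distinct product eigenvectors. We show that there are no others.

**Step 1: Positive-semidefinite solutions are scalar.** Let $\pi'=\pi$, and let $X_e=\rho_e\succeq0$ with $\operatorname{Tr}\rho_e=q^K$. Then $c_f=1$.

For $J\subseteq[K]$, let $\rho_{e,J}$ be the partial trace onto the replicas in $J$, scaled to have trace $q^{|J|}$. Define $\rho'_{e,J}$ likewise. It equals $\rho_{e,\pi_e(J)}$ after relabeling the factors. Taking partial traces in (6) gives
$$O_f^{\otimes J}\Bigl(\bigotimes_{\operatorname{in}f}\rho_{e,J}\Bigr)=\bigotimes_{\operatorname{out}f}\rho'_{e,J}.\tag{7}$$

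Suppose that some $\rho_e\ne I$. Let $k$ be the least size of a set $J$ with $\rho_{e,J}\ne I$ for some $e$. By minimality, whenever $|J|=k$ we can write
$$\rho_{e,J}=I+\alpha_{e,J},\qquad\rho'_{e,J}=I+\alpha'_{e,J},\qquad\alpha_{e,J},\,\alpha'_{e,J}\in\mathfrak a^{\otimes J}.$$
In each of three cases we show that all $\alpha_{e,J}$ vanish, which is a contradiction.

*Case $k=1$.* The matrices $\rho_{e,\{j\}}$ sit on the edges of the cover $\pi$. By (7), their ranges satisfy the hypothesis of (R4). So they are invertible. Taking logarithms in (7) gives
$$O_f\Bigl(\sum_{\operatorname{in}f}\log\rho_{e,\{j\}}\Bigr)=\sum_{\operatorname{out}f}\log\rho'_{e,\{j\}}.$$
The right side has no two-body component. By (R1), each logarithm on the left is scalar.

*Case $k=2$.* Order $J$, and use the inner product to view $\rho_{e,J}\in\mathfrak h\otimes\mathfrak h$ as the operator $1\oplus\alpha_{e,J}$ on $\mathfrak h$. Then (7) says that $O_f$ conjugates $\bigotimes(1\oplus\alpha_{e,J})$ into $\bigotimes(1\oplus\alpha'_{e,J})$. Both operators preserve all sectors. Comparing one-body blocks gives
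$$\phi_{e'e}\,\alpha_{e,J}=\alpha'_{e',J}\,\phi_{e'e},\qquad\alpha_{e,J}\,\phi_{e'e}^{\mathsf T}=\phi_{e'e}^{\mathsf T}\,\alpha'_{e',J}.$$
These identities hold at every node and for every ordered pair $J$. Hence each $\alpha_{e,J}$ commutes with $\mathcal D_e$, and it is scalar by (R3).

For fixed $f$ and $J$, (R2) shows that all the scalars in (7) equal one number $\alpha$. The nonzero block in (R1) intertwines multiplication by $\alpha$ with multiplication by $\alpha^2$. Thus $\alpha\in\{0,1\}$. If $\alpha=1$, then $\rho_{e,J}$ is $q$ times the swap of two qudits, which is not positive semidefinite. So $\alpha=0$.

*Case $k\ge3$.* We use the argument which shows that the centroid of a tensor is commutative (see [27]). Fix $f$, $J$, an input $e$ and an output $e'$. Let $\Theta$ be the tensor product of the input matrices in (7), viewed as a $k$-tensor over $\mathfrak h^{\otimes\operatorname{in}f}$. It is a sum of terms lying in the spaces $\mathfrak a_{\mathcal I}^{\otimes k}$. By (7), the same is true of $O_f^{\otimes k}\Theta$.

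Let $p$ and $p'$ be the orthogonal projections onto $\mathfrak a_{\{e\}}$ and $O_f^{-1}\mathfrak a_{\{e'\}}$. A subscript will indicate the tensor slot on which they act. Then $p_i\Theta=\alpha_{e,J}$ for every $i$, and $p'_i\Theta$ does not depend on $i$. Therefore
$$p'_1\alpha_{e,J}=p_3p'_1\Theta=p_3p'_2\Theta=p'_2\alpha_{e,J}.$$
The first slot of the right side lies in $\mathfrak a_{\{e\}}$. Hence $(I-p)p'$, acting on the first slot, annihilates $\alpha_{e,J}$.

But $(I-p)p'$ is injective on $\mathfrak a_{\{e\}}$. To see this, suppose that $a$ and $p'a$ both lie in $\mathfrak a_{\{e\}}$. The operator $O_fp'a=\phi_{e'e}a$ has no two-body component. So $p'a=0$ by (R1), and then $a=0$ by (R2). It follows that $\alpha_{e,J}=0$.

**Step 2: All solutions are unitary.** Multiplying (6) by its adjoint shows that $(X_eX_e^*)$ is a solution for $(\pi,\pi)$. Likewise $(X_e^*X_e)$ is a solution for $(\pi',\pi')$. By Step 1, both are nonzero scalars. Hence $K=L$, and we may scale each $X_e$ to be unitary.

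**Step 3: Unitary solutions are permutations.** Put $\chi_e=\operatorname{Ad}X_e$ and $\chi'_e=\operatorname{Ad}X'_e$. These are orthogonal maps on $\mathfrak h^{\otimes K}$ that fix $I$. By (6), $O_f^{\otimes K}$ intertwines $\bigotimes\chi_e$ with $\bigotimes\chi_e'$. Restricting to one input wire and projecting onto one output wire gives
$$\Phi_{e'e}^{\otimes K}\chi_e=\chi'_{e'}\Phi_{e'e}^{\otimes K}.\tag{8}$$
By orthogonality, $\chi_e$ commutes with $(\Phi_{e'e}^{\mathsf T}\Phi_{e'e})^{\otimes K}$, and $\chi'_{e'}$ commutes with $(\Phi_{e'e}\Phi_{e'e}^{\mathsf T})^{\otimes K}$. The maps $\chi_e$ and $\chi'_e$ differ by permutations of the replicas, and these commute with tensor powers. So $\chi_e$ commutes with $(1\oplus D)^{\otimes K}$ for every $D\in\mathcal D_e$.

Fix $D\in\mathcal D_e$, and let $\mathfrak e\subseteq\mathfrak a$ be its top eigenspace. We have $0<\|D\|<1$. So the eigenspace of $(1\oplus D)^{\otimes K}$ for the eigenvalue $\|D\|$ is $\bigoplus_j\mathfrak e^{(j)}$, where the superscript marks the one replica on which the operator acts.

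By (R3), the family $\mathcal D_e$ acts irreducibly on $\mathfrak a$. The invariant subspace generated by this eigenspace is therefore $\bigoplus_j\mathfrak a^{(j)}$, and $\chi_e$ preserves it.

Thus $\chi_e$ restricts to an automorphism of the Lie algebra $\mathfrak{su}(q)^{\oplus K}$, and it permutes the simple summands. After composing with a permutation of the replicas, it preserves each summand. On each summand it is scalar by (R3), and a scalar automorphism of $\mathfrak{su}(q)$ is the identity. The summands generate the full matrix algebra, so $X_e$ is a multiple of a replica permutation.

By (8) and (R2), all the inputs $X_e$ and outputs $X'_{e'}$ at $f$ correspond to one permutation $\iota_f$. The definition of $X'_e$ now says that $\iota$ is an isomorphism.

**Step 4: Cycle weights and the Jacobian.** Relabel $\pi'$ by $\iota$, so that $\pi'=\pi$ and $X_e=I$. Then
$$T_{e'e}/Z_f=\operatorname{Ad}R(\pi_{e'})\circ\Phi_{e'e}^{\otimes K}.$$
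Taking the trace along a directed walk gives (2), and Lemma 4 handles the other walks.

Up to a unitary factor, $B_+$ is the direct sum, over nonempty $J\subseteq[K]$, of the block matrices $(\phi_{e'e}^{\otimes|J|})_{e',e}$. Each of these is a submatrix of $\phi^{\otimes|J|}$. Its norm is therefore at most $\beta^{|J|}\le\beta$. ∎

## Appendix D. Proof of Proposition 12

Around a fixed point with $Z_e=1$, use the chart $\mu_d+\nu_d$ with $\nu_d\in\ker\mu_{d^{-1}}$. By multilinearity,
$$\log b_A(\mu+\nu)=\log b_A(\mu)-\tfrac12\sum_d\nu_{d^{-1}}\bigl(((I-B)\nu)_d\bigr)+O(|\nu|^3).\tag{9}$$

Center this chart at a product eigenvector $s$ of $A^0$. In dual orthonormal bases, write $\nu_e=w'_e+iw''_e$ and $\nu_{e^{-1}}=w'_e-iw''_e$. Thus $w=(w',w'')\in\mathbb C^{2n}$, where $n=\sum_e(D_e-1)$. The integral (3) runs over real $w$, and
$$\kappa_M\,dx=(1+o(1))\,(M/\pi)^n\varrho(w)\,dw,\qquad\varrho=\prod_eZ_e^{-D_e}.$$

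Let $\psi_A=\log b_A$. For $A=A^0$ and real $w$, the quadratic term in (9) has real part at most $-\frac12(1-\|B\|)|\nu|^2$. The implicit function theorem therefore gives a locally unique critical point $w_A$, holomorphic in $A$, with $w_{A^0}=0$.

Choose a small real cube $\mathcal Q$ centered at $0$, with disjoint cubes for different $s$. We may assume that, for some $c>0$,
$$\operatorname{Re}\psi_A''[w,w]\le-c|w|^2\qquad\text{for real }w,$$
throughout a complex neighborhood of $\mathcal Q$ and for all $A$ near $A^0$.

By Lemma 4, $|b_{A^0}|$ is bounded away from $1$ on the part of the integration domain outside the interiors of the cubes. By Stokes' theorem, replacing $\mathcal Q$ by $w_A+\mathcal Q$ changes the integral by terms supported within distance $|w_A|$ of $\partial\mathcal Q$. For $A$ near $A^0$, these terms and the outer region contribute $O(\theta^M)$, with $\theta<1$ independent of $\Gamma$. Choosing $\theta'$ close to $1$ and shrinking the neighborhood gives part 1.

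On the shifted cube,
$$\operatorname{Re}\bigl(\psi_A(w_A+w)-\psi_A(w_A)\bigr)\le-c|w|^2/2.$$
Rescale $w$ by $M^{-1/2}$ and apply dominated convergence. All derivatives are bounded uniformly in $A$. So the cube contributes
$$\lambda_\Gamma\,z_s(A)^M\bigl(C_s(A)\,\omega_{s,A}(\Gamma)+o(1)\bigr)$$
uniformly in $A$, where $C_s$ is continuous and
$$C_s(A)^2=\frac{4^n\varrho(w_A)^2}{\det\bigl(-\psi''_A(w_A)\bigr)}.$$

This expression depends only on $\psi_A$ and the holomorphic form $\varrho\,dw$, and not on the chart. The form is invariant under $(x_e,y_e)\mapsto(g_ex_e,y_eg_e^{-1})$ for unitary $g_e$. By analytic continuation, it is invariant for all invertible $g_e$.

We may therefore evaluate the expression in the chart centered at the fixed point of $A$. There $\varrho=1$, and (9) gives $C_s(A)^2=\det(I-B)^{-1}$. At $A^0$, deforming $B$ linearly to $0$ in the Gaussian integral shows that the square root is the one in (1). By continuity, the same holds for nearby $A$. ∎

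## Appendix E. Proof of Theorem 15

The covers $\pi^{(t)}$ are connected and pairwise non-isomorphic, so the first claim follows from Theorem 14. For the two estimates, it suffices to show that $\log\mathbb EW_t^a=O(t\beta^t)$ for $a\in\{1,2\}$.

In this appendix, $\gamma$ ranges over directed closed walks with a marked first edge. Let $\ell=|\gamma|$ and $\tau(\gamma)=\sum_{e\in\gamma}\tau_e$, so that $1\le\tau(\gamma)\le\ell$. Put
$$g=\gcd(t,\tau(\gamma)),\qquad m=t/g,\qquad x_\gamma=\operatorname{Tr}\phi_\gamma^m.$$
Then $g\le\min(t,\ell)$ and $\ell m\ge t$. By (2),
$$\log\mathbb EW_t^a=\sum_{\ell\ge1}\frac1\ell\sum_{|\gamma|=\ell}\bigl((1+x_\gamma)^{ag}-1\bigr).$$

We have $\|\phi_\gamma\|\le\beta^\ell$, so $|x_\gamma|\le q^2\beta^t$. For large $t$, it follows that $ag|x_\gamma|\le1$ and
$$\bigl|(1+x_\gamma)^{ag}-1-agx_\gamma\bigr|\le(agx_\gamma)^2.\tag{10}$$
Put $C=q^2|\mathcal E|$. Iterating the inequality $\sum_{e'}|\phi_{e'e}v|^2\le\beta^2|v|^2$ gives
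$$\sum_{|\gamma|=\ell}\|\phi_\gamma\|_{\rm HS}^2\le C\beta^{2\ell}.\tag{11}$$

*Walks with $m\ge2$.* Here $|x_\gamma|\le\|\phi_\gamma\|_{\rm HS}^2\,\beta^{\ell(m-2)}$, and $\ell(m-2)\ge\max(0,t-2\ell)$. By (10) and (11), these walks contribute at most
$$4C\sum_{\ell\ge1}\beta^{\max(2\ell,t)}=O(t\beta^t).$$

*Walks with $m=1$.* Here $t$ divides $\tau(\gamma)$, so $\ell\ge t$. We sum the linear terms before taking absolute values:
$$\Bigl|\,t\sum_{|\gamma|=\ell,\ t\mid\tau(\gamma)}\operatorname{Tr}\phi_\gamma\Bigr|=\Bigl|\sum_{\varepsilon^t=1}\operatorname{Tr}\bigl[(\phi\operatorname{diag}(\varepsilon^{\tau_e}))^\ell\bigr]\Bigr|\le tC\beta^\ell.$$
By (11), the remainders in (10) sum to at most $4t^2q^2C\beta^{2\ell}$. Dividing by $\ell$ and summing over $\ell\ge t$ gives $O(\beta^t+t\beta^{2t})$. This proves both estimates.

By the Borel–Cantelli lemma, $W_t\to1$ almost surely. The law of large numbers then gives $\frac1T\sum_{t\le T}W_t|\xi_t|^2\to1$, which proves the last claim. ∎

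## Appendix F. Proof of Theorem 16

We choose $\Omega$ so that the estimates below hold on a slightly larger ball.

**Step 1: Moments.** By Theorem 10, the identity is the only product eigenvector of $U\otimes\bar U$. Proposition 12 continues it to a fixed point of $u\otimes\bar v$. Its Bethe value $z(u,v)$ is holomorphic in $u$ and antiholomorphic in $v$, and
$$|z(u,v)|=\lim_{M\to\infty}\bigl|\mathbb E\,Z_u\overline{Z_v}\bigr|^{1/M}.\tag{12}$$

Taking adjoints of the messages turns a fixed point of $u\otimes\bar v$ into one of $v\otimes\bar u$. By local uniqueness, $z(v,u)=\overline{z(u,v)}$. For $v=u$, the messages are thus Hermitian, and both $z(u)=z(u,u)$ and the cycle weights $\omega_u$ are real.

Near $U$, the messages are positive definite and $z(u)>0$. All $\omega_u(\gamma)$ are positive as well. For long $\gamma$, this follows from $|\omega_u(\gamma)-1|\le q^2\theta'^{|\gamma|}$. For the finitely many other $\gamma$, it follows from (R5) and continuity.

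At $U$, the Jacobian of the SPA has norm at most $\beta$. So, for $u$ near $U$, the SPA is a contraction on a small ball around the identity messages. This proves part 1.

Put $X_u=|Z_u|^2/z(u)^M$ and
$$\mathcal K(u,v)=\log z(u)+\log z(v)-2\log|z(u,v)|.$$
This is Calabi's diastasis [28]. It is nonnegative by (12) and the Cauchy–Schwarz inequality.

The network $U\otimes U\otimes\bar U\otimes\bar U$ has two product eigenvectors, the identity and the swap. By local uniqueness, their continuations to $u\otimes v\otimes\bar u\otimes\bar v$ are tensor products of the fixed points above. Their Bethe values are $z(u)z(v)$ and $|z(u,v)|^2$. Proposition 12 gives, uniformly in $u$ and $v$,
$$\mathbb E[X_uN_\Gamma]=\zeta[\omega_u]\lambda_\Gamma\omega_u(\Gamma)+o(1),\tag{13}$$
$$\mathbb E[X_uX_v]=\zeta[\omega_u\omega_v]+o(1)+O\bigl(e^{-M\mathcal K(u,v)}\bigr).\tag{14}$$

**Step 2: The Laplacian of $\log z$ is positive almost everywhere.** For unitary $v$, the identity messages are a fixed point, so $z(v)=1$. Suppose that also $\mathcal K(U,v)=0$. By (12), (3) and Lemma 4, the network $U\otimes\bar v$ then has a product eigenvector $(Y_e)$.

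The family $(Y_eY_e^*)$ is a product eigenvector of $U\otimes\bar U$, so each $Y_e$ is a multiple of a unitary. Hence $v$ arises from $U$ by phases at the nodes and unitary changes of basis on the edges. Such circuits form a set of real dimension at most
$$\sum_f\bigl(1+n_f(q^2-1)\bigr)<\sum_fq^{2n_f}.$$
The right side is the dimension of the set of all circuits. So $\mathcal K$ does not vanish identically on $\Omega\times\Omega$.

Let $\mathcal L_u(w)=\sum_{i,j}\partial_i\bar\partial_j\log z(u)\,w_i\bar w_j$. In the Taylor expansion of $\mathcal K$, the purely holomorphic and purely antiholomorphic terms of $\log z(\cdot,\cdot)$ cancel. Therefore
$$M\,\mathcal K\bigl(u+w/\sqrt M,\ u+w'/\sqrt M\bigr)\to\mathcal L_u(w-w').\tag{15}$$
In particular, $\mathcal L_u\succeq0$.

If $\mathcal L_u$ vanished for all $u$, the mixed derivatives of $\log z(u,v)$ would vanish on the diagonal, and hence everywhere. This would force $\mathcal K\equiv0$. So $\Delta\log z=4\operatorname{tr}\mathcal L_u$ is real-analytic, nonnegative and not identically zero. It is therefore positive almost everywhere.

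**Step 3: Proof of part 2.** Fix $u$ with $\mathcal L_u\ne0$, and put $W=W[\omega_u]$. Write $X(w)=X_{u+w/\sqrt M}$, and let $Y_M$ be the average of $X(w)$ over the ball $|w|\le r$.

By (14) and (15),
$$\limsup_M\mathbb EY_M^2\le\mathbb EW^2+\epsilon(r),$$
where $\epsilon(r)$ is a constant times the average of $e^{-\mathcal L_u(w-w')}$ over pairs of points in the ball. Since $\mathcal L_u\ne0$, we have $\epsilon(r)\to0$ as $r\to\infty$.

By (13) and Lemma 7, any subsequential limit $Y$ satisfies $\mathbb E[Y\mid P]=W$. Fatou's lemma then gives $\mathbb E(Y-W)^2\le\epsilon(r)$. Hence, for every $c>0$,
$$\limsup_M\Pr[Y_M\le c]\le\Pr[W\le2c]+\epsilon(r)/c^2.\tag{16}$$

If $Y_M>c$, then $X(w_1)>c$ for some $|w_1|\le r$. The Laplacian of $w\mapsto M\log z(u+w/\sqrt M)$ is bounded independently of $M$. So $\log X(w)+C_0|w-w_1|^2$ is subharmonic for a constant $C_0$. Apply the sub-mean-value inequality on the ball $|w-w_1|\le2r$, and use $|\log X|\le2X-\log X$. This gives
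$$\int_{|w|\le r}|\log X(w)|\,dw\le C_1(r,c)+2\int_{|w|\le3r}X(w)\,dw.$$
By (13), the expectation of the right side is bounded in $M$.

Let $w$ be uniform on $|w|\le r$, and put
$$p(u,r,T)=\limsup_M\Pr\bigl[|\log X(w)|>T\bigr].$$
By Markov's inequality, $\lim_{T\to\infty}p(u,r,T)$ is at most the right side of (16). Since $W>0$ almost surely, we obtain
$$\lim_{r\to\infty}\lim_{T\to\infty}p(u,r,T)=0$$
for almost every $u$.

Now let $u$ be uniform on $\Omega$. For fixed $r$, the total variation distance between the laws of $u+w/\sqrt M$ and $u$ tends to zero. By the reverse Fatou lemma, $\limsup_M\Pr[|\log X_u|>T]$ is at most the average of $p(\cdot,r,T)$ over $\Omega$. Letting $T\to\infty$ and then $r\to\infty$ proves part 2.

**Step 4: Proof of part 3.** Put $g_M(u)=\frac1M\log X_u$. Its positive part is at most $X_u/M$, so $\int_\Omega g_M^+\to0$ in probability.

Take a ball of radius $r$ whose threefold enlargement lies in $\Omega$. By part 2, with probability tending to one it contains a point $u_1$ with $g_M(u_1)\ge-r$. The function $g_M+\log z$ is subharmonic, and $\log z$ is Lipschitz. So the average of $g_M$ over $|u-u_1|\le2r$ is at least $-O(r)$.

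It follows that the integral of $g_M^-$ over the original ball is at most $O(r)$ times its volume, plus $\int_\Omega g_M^+$. Cover a compact subset of $\Omega$ by finitely many such balls, with total volume bounded independently of $r$. Letting $M\to\infty$ and then $r\to0$ proves the convergence in $L^1_{\rm loc}$.

By the Poincaré–Lelong formula, $\frac1{4\pi}\Delta\log|Z_u|^2$ is the area measure of the zero set, with multiplicity. The Laplacian is continuous on distributions, and these measures are positive. This gives the vague convergence.

**Step 5: Proof of part 4.** For each $u$, the function $b_u$ is regular on a smooth variety, so it has finitely many critical values. The pairs consisting of $u$ and a critical value form a constructible set with finite fibers. They therefore lie in an algebraic hypersurface of $\mathcal W\times\mathbb C$.

Outside a proper algebraic subset of $\mathcal W$, the critical values are thus locally among the values of finitely many holomorphic functions $b_j(u)$. Suppose that $|b_j|^2=z$ on a set of positive measure. By analyticity, equality holds on an open set. There $\log z$ is harmonic, which contradicts Step 2. ∎

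## References

[1] Y. Huang and P. O. Vontobel, "Graph-cover-based characterization of the Bethe partition function of double-edge factor graphs," arXiv:2506.16250.

[2] P. O. Vontobel, "Counting in graph covers: A combinatorial characterization of the Bethe entropy function," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[3] M. X. Cao and P. O. Vontobel, "Double-edge factor graphs: Definition, properties, and examples," *Proc. IEEE ITW*, 2017.

[4] R. Alkabetz and I. Arad, "Tensor networks contraction and the belief propagation algorithm," *Phys. Rev. Research*, vol. 3, 023073, 2021.

[5] J. Zhou and P. O. Vontobel, "Complex-valued-matrix permanents: SPA-based approximations and double-cover analysis," arXiv:2601.18232.

[6] S. Midha, G. M. Sommers, J. Tindall, and D. A. Abanin, "Belief propagation and tensor network expansions for many-body quantum systems: Rigorous results and fundamental limits," arXiv:2604.03228.

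[7] S. Midha, Y. F. Zhang, D. Malz, D. A. Abanin, and S. Gopalakrishnan, "Algorithmic locality of quantum tensor network belief propagation," arXiv:2604.21919.

[8] P. Diaconis and M. Shahshahani, "On the eigenvalues of random matrices," *J. Appl. Probab.*, vol. 31A, 1994.

[9] A. Chan, A. De Luca, and J. T. Chalker, "Solution of a minimal model for many-body quantum chaos," *Phys. Rev. X*, vol. 8, 041019, 2018.

[10] B. Bertini, P. Kos, and T. Prosen, "Exact spectral form factor in a minimal model of many-body quantum chaos," *Phys. Rev. Lett.*, vol. 121, 264101, 2018.

[11] B. Bertini, P. Kos, and T. Prosen, "Random matrix spectral form factor of dual-unitary quantum circuits," *Commun. Math. Phys.*, vol. 387, 2021.

[12] M. Ippoliti, "Provable random-matrix spectral ramp in a static, geometrically local Hamiltonian," arXiv:2606.30635.

[13] P. Kos, M. Ljubotina, and T. Prosen, "Many-body quantum chaos: Analytic connection to random matrix theory," *Phys. Rev. X*, vol. 8, 021062, 2018.

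[14] P. Saad, S. H. Shenker, and D. Stanford, "A semiclassical ramp in SYK and in gravity," arXiv:1806.06840.

[15] B. Derrida, "The zeroes of the partition function of the random energy model," *Physica A*, vol. 177, 1991.

[16] Z. Kabluchko and A. Klimovsky, "Complex random energy model: Zeros and fluctuations," *Probab. Theory Related Fields*, vol. 158, 2014.

[17] Y. He and J. Huang, "The oriented Kesten–McKay law for random regular digraphs," arXiv:2609.05297.

[18] Y. Huang, "Finite-graph-cover-based analysis of factor graphs in classical and quantum information processing systems," Ph.D. dissertation, arXiv:2412.05942, Ch. 5.

[19] A. W. Harrow, "The church of the symmetric subspace," arXiv:1308.6595.

[20] W. G. Brown and L. Viola, "Convergence rates for arbitrary statistical moments of random quantum circuits," *Phys. Rev. Lett.*, vol. 104, 250501, 2010.

[21] Y. Watanabe and K. Fukumizu, "Graph zeta function in the Bethe free energy and loopy belief propagation," *Proc. NIPS*, 2009.

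[22] R. Mori, "New understanding of the Bethe approximation and the replica method," Ph.D. dissertation, Kyoto University, 2013.

[23] S. Janson, "Random regular graphs: Asymptotic distributions and contiguity," *Combin. Probab. Comput.*, vol. 4, 1995.

[24] C. Greenhill, S. Janson, and A. Ruciński, "On the number of perfect matchings in random lifts," *Combin. Probab. Comput.*, vol. 19, 2010.

[25] D. Gross, S. Nezami, and M. Walter, "Schur–Weyl duality for the Clifford group with applications," *Commun. Math. Phys.*, vol. 385, 2021.

[26] M. Chertkov and V. Y. Chernyak, "Loop series for discrete statistical models on graphs," *J. Stat. Mech.*, P06009, 2006.

[27] J. Jelisiejew, J. M. Landsberg, and A. Pal, "Concise tensors of minimal border rank," *Math. Ann.*, vol. 388, 2024.

[28] E. Calabi, "Isometric imbedding of complex manifolds," *Ann. of Math.*, vol. 58, 1953.
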